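\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}_T}
\newcommand{\lmin}{\lambda_{\mathsf{min}}}

\title{A Short Proof of Robustness for Temporal Difference Learning under Heavy-Tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning can be protected against heavy-tailed rewards by discarding every semi-gradient whose norm exceeds a growing threshold. For rewards with moments of order $1+p$, Cayci and Eryilmaz gave a high-probability bound of order $T^{-\frac{p}{1+p}}$ on the mean squared error after $T$ such steps. In this work, we derive that bound from one two-case inequality, valid on every sample path, and one use of Markov's inequality. The proof needs no martingale concentration theorem, and it never estimates the bias or the variance of the truncated semi-gradient. The same inequality gives the expected-error bounds under iid and Markovian sampling. We also show that the original statement needs a correction: a factor $1-\gamma$ in its step-size makes it false for discount factors $\gamma$ near $1$. Without this factor, we obtain the original bound with no loss in the constants. With it, we obtain a bound whose additional dependence on $\gamma$ is unavoidable.
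\end{abstract}

\section{Introduction}
In this paper, we give an elementary analysis of policy evaluation with rewards that may have infinite variance. The algorithm is Robust TD learning, due to Cayci and Eryilmaz \cite{CE}. It runs projected TD learning with linear function approximation, but skips the update at time $t$ if the semi-gradient is longer than a radius $b_t$. The central result of \cite{CE} is a high-probability error bound (Theorem 3 there), which also underlies their natural actor-critic guarantee. It is accompanied by two bounds in expectation (Theorems 1 and 2 there).

The usual proof of such a result splits the increment of a Lyapunov function into a mean drift and four error terms. These are the truncation bias, a conditional second moment, a linear martingale difference and a quadratic martingale difference. Each is estimated separately, although the same moment of order $1+p$ controls all four. This raises the following question:

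\begin{center}
\emph{Can that moment control the whole Lyapunov increment at once, with no decomposition?}
\end{center}

We show that it can. On every sample path, the exponential of the rescaled increment is at most an affine function of $g_t$ and $\|g_t\|^{1+p}$, where $g_t$ is the \emph{untruncated} semi-gradient. These are exactly the two quantities whose means the assumptions control.

One correction to the statement is needed first. The following example uses the notation of Section \ref{sec:td}.

\begin{example}[The factor $1-\gamma$ in the step-size]\label{ex}
Take one state, $\Phi=1$, $\rho=u_0=1$, $\Theta(1)=0$ and the constant reward $R_t=1-\gamma$, so that $\cV=\Theta^\star=1$. Fix $p$ and $\delta$. Theorems 1a and 3 of \cite{CE} each prescribe a step-size $\eta=c(1-\gamma)T^{-\frac1{1+p}}$ and assert an error of at most $C(1-\gamma)^{-1}T^{-\frac p{1+p}}$, where $c,C>0$ depend on neither $\gamma$ nor $T$.

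Here $|g_t|=(1-\gamma)|1-\Theta(t)|\le 2(1-\gamma)$, and hence $|\bar\Theta(T)|\le 2c(1-\gamma)^2T^{\frac p{1+p}}$. For large $T$, choose $\gamma$ so that the last quantity equals $1/2$. The squared error is then at least $1/4$ with probability one, while the asserted bound is $2C\sqrt c\,T^{-\frac p{2(1+p)}}\to0$.
\end{example}

We therefore replace the factor $1-\gamma$ in these step-sizes by a free parameter $\kappa\in(0,1]$. This covers both the original choice $\kappa=1-\gamma$ and the corrected choice $\kappa=1$.

\subsection{Main contributions}

\textbf{\textbullet~A short proof of the high-probability bound.} Theorem \ref{thm:hp} follows from a pathwise drift inequality (Lemma \ref{lem:path}) and Markov's inequality. Its full proof is in Section \ref{sec:bounds} and relies on no result from \cite{CE} or from the other works cited below.

\medskip\noindent
\textbf{\textbullet~The expected-error bounds from the same inequality.} Lemma \ref{lem:path} also gives Theorems \ref{thm:iid} and \ref{thm:markov}. Our three theorems carry the same numbers as their counterparts in \cite{CE}. Remarks \ref{rem:iid} and \ref{rem:hp} compare the statements and record a second, smaller correction, which concerns the moment constant.

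\subsection{Related Work}

\textbf{Temporal difference learning.} The method goes back to Sutton \cite{Sutton}, and its negative mean drift (Lemma \ref{lem:means}b) to Tsitsiklis and Van Roy \cite{TVR}. As in \cite{CE}, we take the Lyapunov function, the telescoping arguments and the treatment of Markovian sampling from Bhandari, Russo and Singal \cite{BRS}.

\medskip\noindent
\textbf{Truncated and clipped gradient methods.} Juditsky, Nazin, Nemirovsky and Tsybakov \cite{JNNT} study a similar truncation on a bounded domain under finite variance. They use a bias--variance lemma and two applications of Bernstein's inequality. Later analyses of clipping under infinite variance follow this pattern \cite{PPS,Sadiev}. The argument closest to ours is that of Nguyen, Ene and Nguyen \cite{NEN}, which builds on \cite{LNNEN}. It already uses a single exponential supermartingale and a quadratic bound on the exponential, but it constructs the supermartingale from the four error terms above. The idea of exponentiating a Lyapunov increment is much older; see Hajek \cite{Hajek}. For bounds in expectation, Liu \cite{Liu} uses a pathwise inequality for unclipped projected gradient descent that resembles the case $a=0$ of Lemma \ref{lem:path}.

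\medskip\noindent
\textbf{Robust mean estimation.} Bounding an exponential pointwise by a function with a known mean is Catoni's idea \cite{Catoni}. It was extended to moments below two in \cite{CJLX} and to supermartingales in \cite{WR}. The comparisons of $x$ and $x^2$ with $x^{1+p}$ on either side of a threshold are those used for the truncated mean in \cite{BCL}. What we add is the observation that the Lyapunov increment of Robust TD learning, projection and quadratic term included, itself satisfies an inequality of Catoni's type.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed ball of radius $\rho>0$ about $0\in\R^d$, and $\Pi_B$ for the projection onto $B$. For a function $f$ on the state space, $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$ and $\cP f(x)=\sum_{x'}\cP(x,x')f(x')$.

\section{Robust TD Learning via a Pathwise Drift Inequality}\label{sec:td}

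\subsection{Value Prediction Problem}
Let $\cP$ be a transition kernel on a finite set $\X$, with stationary distribution $\mu$. Given a mean reward $r:\X\to\R$ and a discount factor $\gamma\in[0,1)$, the value function is $\cV=\sum_{k\ge0}\gamma^k\cP^kr$. It satisfies the Bellman equation $r=\cV-\gamma\cP\cV$. We approximate it by $f_\Theta=\langle\Theta,\Phi(\cdot)\rangle$, where the features $\Phi(x)\in\R^d$ satisfy $\|\Phi(x)\|\le1$.

\subsection{Robust TD Learning Algorithm}
Fix $T\ge1$, an initial point $\Theta(1)\in B$, step-sizes $\eta_t>0$ and radii $b_t>0$. On receiving the sample $(X_t,R_t,X_t')$, the algorithm of \cite{CE} computes
\begin{align*}
g_t&=\big(R_t+\gamma f_{\Theta(t)}(X_t')-f_{\Theta(t)}(X_t)\big)\Phi(X_t),\\
\Theta(t+1)&=\Pi_B\big\{\Theta(t)+\eta_t\,g_t\,\mathbf 1\{\|g_t\|\le b_t\}\big\}.
\end{align*}
Its output is $\bar\Theta(T)=\frac1T\sum_{t=1}^T\Theta(t)$, and the mean squared error is $\err=\|f_{\bar\Theta(T)}-\cV\|_\mu^2$.

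\subsection{Finite-Time Bounds for Robust TD Learning}\label{sec:bounds}
Let $\cF_t$ be the $\sigma$-field generated by the first $t-1$ samples. Put $\cF_t^+=\sigma(\cF_t,X_t)$ and $\E_t=\E[\,\cdot\mid\cF_t]$.

\begin{assumption}[Heavy-tailed reward]\label{as:reward}
There are $p\in(0,1]$ and $u_0\in(0,\infty)$ such that $\E[R_t\mid\cF_t^+]=r(X_t)$ and $\E[|R_t|^{1+p}\mid\cF_t^+]\le u_0$ almost surely for all $t$.
\end{assumption}

\begin{assumption}[Sampling]\label{as:sampling}
Given $\cF_t^+$, the state $X_t'$ has law $\cP(X_t,\cdot)$. In addition, one of the following holds.

\emph{2a. IID sampling:} $X_t$ has law $\mu$ and is independent of $\cF_t$.

\emph{2b. Markovian sampling:} $X_1\sim\mu$ and $X_{t+1}=X_t'$. There are $m>0$ and $\zeta\in(0,1)$ with $\max_x\|\cP^t(x,\cdot)-\mu\|_{\mathsf{TV}}\le m\zeta^t$ for all $t$.
\end{assumption}

\begin{assumption}[Realizability]\label{as:real}
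$\cV=f_{\Theta^\star}$ for some $\Theta^\star\in B$.
\end{assumption}

These assumptions are in force throughout. They are those of \cite{CE}, except that we do not need $|r|\le1$ and we spell out the conditioning on the past that is implicit there. The parameters of the algorithm are set using the constant of \cite{CE},
\[
u=\min\Big\{\big(u_0^{\frac1{1+p}}+2\rho\big)^{1+p},\ u_0+2^{2p+3}\rho^{1+p}\Big\}.
\]
Let $v$ be the smallest constant such that $\E[\|g_t\|^{1+p}\mid\cF_t^+]\le v$ almost surely for all $t\le T$. Define the parameter error, the value error and the normalized Lyapunov increment by
\[
w_t=\Theta(t)-\Theta^\star,\qquad \Delta_t=f_{\Theta(t)}-\cV=f_{w_t},\qquad Y_t=\frac{\|w_{t+1}\|^2-\|w_t\|^2}{2\eta_t}.
\]
Note that $\|w_t\|\le2\rho$. The first lemma contains the two standard facts that we need about $g_t$.

\begin{lemma}[Moment and mean drift]\label{lem:means}
\textbf{a)} We have $v\le\frac98u$. \textbf{b)} Under iid sampling, $\E_t\langle g_t,w_t\rangle\le-(1-\gamma)\|\Delta_t\|_\mu^2$.
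\end{lemma}

\begin{proof}
a) Since $\|g_t\|\le|R_t|+2\rho$, Minkowski's inequality and then convexity of $x^{1+p}$, with weights $\frac89$ and $\frac19$, give
\[
v\le\big(u_0^{\frac1{1+p}}+2\rho\big)^{1+p}\le\big(\tfrac98\big)^pu_0+9^p(2\rho)^{1+p}\le\tfrac98\big(u_0+2^{2p+3}\rho^{1+p}\big).
\]
The last step uses $18^p\le\frac92\,4^p$.

b) The Bellman equation gives, under either type of sampling,
\begin{equation}\label{eq:bellman}
\E[\langle g_t,w_t\rangle\mid\cF_t^+]=\gamma\,\Delta_t(X_t)\,\cP\Delta_t(X_t)-\Delta_t(X_t)^2 .
\end{equation}
Under iid sampling, $X_t$ and $X_t'$ both have law $\mu$ given $\cF_t$. Hence, by the Cauchy--Schwarz inequality, $\E_t\langle g_t,w_t\rangle=\gamma\,\E_t[\Delta_t(X_t)\Delta_t(X_t')]-\|\Delta_t\|_\mu^2\le-(1-\gamma)\|\Delta_t\|_\mu^2$.
\end{proof}

The second lemma is deterministic, and it is the only place where truncation is analyzed.

\begin{lemma}[Pathwise drift inequality]\label{lem:path}
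Let $a\ge0$ and $c_t=\max\{2\rho,\ (\eta_t/2+4a\rho^2)b_t\}$. On every sample path, $|Y_t|\le2\rho b_t$ and
\[
Y_t+aY_t^2\le\langle g_t,w_t\rangle+c_t\,b_t^{-p}\|g_t\|^{1+p}.
\]
\end{lemma}

\begin{proof}
If $\|g_t\|>b_t$, then $Y_t=0$, and the right side is at least $-2\rho\|g_t\|+c_t\|g_t\|\ge0$.

If $\|g_t\|\le b_t$, then $\|w_{t+1}\|\le\|w_t+\eta_tg_t\|$ and $\|w_{t+1}-w_t\|\le\eta_t\|g_t\|$, because $\Pi_B$ is non-expansive. Therefore
\[
Y_t\le\langle g_t,w_t\rangle+\frac{\eta_t}2\|g_t\|^2,\qquad
|Y_t|=\frac{|\langle w_{t+1}-w_t,\,w_{t+1}+w_t\rangle|}{2\eta_t}\le2\rho\|g_t\|.
\]
So $Y_t+aY_t^2\le\langle g_t,w_t\rangle+(\eta_t/2+4a\rho^2)\|g_t\|^2$, and $\|g_t\|^2\le b_t^{1-p}\|g_t\|^{1+p}$.
\end{proof}

We state the two bounds in expectation first. They use the case $a=0$ and are proved in Appendix \ref{app}. The high-probability bound does not depend on them.

\begin{theorem}[Expected error -- iid sampling]\label{thm:iid}
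Suppose that Assumption \ref{as:sampling}a holds.

\textbf{a)} Let $\kappa\in(0,1]$, $b_t=(ut)^{\frac1{1+p}}$ and $\eta_t=\eta=2\kappa\rho(uT)^{-\frac1{1+p}}$. Then
\[
\E\,\err\le\Big(\frac1\kappa+\frac92\Big)\frac{\rho u^{\frac1{1+p}}}{(1-\gamma)T^{\frac p{1+p}}}.
\]

\textbf{b)} Suppose that $\Lambda=\sum_x\mu(x)\Phi(x)\Phi(x)^\top$ has smallest eigenvalue $\lmin>0$. Let $b_t=t$ and $\eta_t=\frac1{(1-\gamma)\lmin t}$, and put $\mathfrak C=\frac v{1-\gamma}\max\big\{4\rho,\frac1{(1-\gamma)\lmin}\big\}$. Then
\[
\E\,\err+\lmin\,\E\max_{x\in\X}\Delta_{T+1}(x)^2\le\frac{\mathfrak C}T\sum_{t=1}^Tt^{-p}\le
\begin{cases}\mathfrak C\,T^{-p}/(1-p),&p<1,\\ \mathfrak C\log(eT)/T,&p=1.\end{cases}
\]
\end{theorem}

\begin{theorem}[Expected error -- Markovian sampling]\label{thm:markov}
Suppose that Assumption \ref{as:sampling}b holds. Let $b_t=(ut)^{\frac1{1+p}}$, $\eta_t=\eta=\sqrt2\rho(uT)^{-\frac1{1+p}}$ and $\tau=\min\{t\in\mathbb Z_+:m\zeta^t\le\eta\}$. Then
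\[
\E\,\err\le\frac{6\rho u^{\frac1{1+p}}}{(1-\gamma)T^{\frac p{1+p}}}+\frac{\sqrt2\rho^2(8+9\tau)}{(1-\gamma)T^{\frac1{1+p}}}.
\]
\end{theorem}

\begin{remark}\label{rem:iid}
At $\kappa=1$, Theorem \ref{thm:iid}a has the constant $11/2$ where \cite{CE} has $6$. Both terms in Theorem \ref{thm:markov} are smaller than their counterparts in \cite{CE}.

In Theorem \ref{thm:iid}b, the constant of \cite{CE} is $\frac u{1-\gamma}\big(4\rho+\frac1{(1-\gamma)\lmin}\big)$. Ours is smaller whenever $v\le u$, which is what Lemma 1 of \cite{CE} asserts. That assertion holds when the first entry defining $u$ is the minimum, but it can fail otherwise.\footnote{Take one state, $\Phi=\rho=\Theta(1)=1$, $\gamma=0$ and $p<1$. Let $R_t$ equal $-N$ or $2N$ with probabilities $\frac23$ and $\frac13$, and let $u_0=\E|R_t|^{1+p}$. By convexity, $\E|g_1|^{1+p}=\E|R_1-1|^{1+p}\ge u_0+\frac13(1+p)(2-2^p)N^p$. This exceeds $u_0+2^{2p+3}$ for large $N$.} In that case we recover the constant of \cite{CE} only up to the factor $9/8$ of Lemma \ref{lem:means}a. All our other bounds absorb this factor.
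\end{remark}

We now come to the main theorem.

\begin{theorem}[High-probability bound]\label{thm:hp}
Suppose that Assumption \ref{as:sampling}a holds. For $\delta\in(0,1)$ and $\kappa\in(0,1]$, let
\[
L=\log\frac4\delta,\qquad b_t=\Big(\frac{ut}L\Big)^{\frac1{1+p}},\qquad \eta_t=\eta=\frac{\sqrt2\,\kappa\rho L^{\frac{1-p}{2(1+p)}}}{(uT)^{\frac1{1+p}}}.
\]
Then, with probability at least $1-\delta$,
\[
\err\le\frac{\rho u^{\frac1{1+p}}}{(1-\gamma)T^{\frac p{1+p}}}\Big(\frac{\sqrt2}\kappa L^{-\frac{1-p}{2(1+p)}}+7L^{\frac p{1+p}}\Big).
\]
\end{theorem}

\begin{proof}
Write $b=b_T$, so that $\eta b=\kappa\rho\sqrt{2/L}$ and $L>1$. Set $s=2/(5\rho b)$ and apply Lemma \ref{lem:path} with $a=3s/4$. Then $c_t=2\rho$ for $t\le T$, since $(\eta/2+4a\rho^2)b\le\rho/\sqrt2+6\rho/5<2\rho$. Also $|sY_t|\le1$. For $|x|\le1$, the exponential series gives $e^x\le1+x+(e-2)x^2\le1+x+\frac34x^2$. Hence, on every sample path,
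\begin{equation}\label{eq:catoni}
e^{sY_t}\le1+s(Y_t+aY_t^2)\le1+s\big(\langle g_t,w_t\rangle+2\rho\,b_t^{-p}\|g_t\|^{1+p}\big).
\end{equation}
Let $A_t=(1-\gamma)\|\Delta_t\|_\mu^2-2\rho v\,b_t^{-p}$, which is $\cF_t$-measurable. By \eqref{eq:catoni} and Lemma \ref{lem:means}, $\E_te^{sY_t}\le1-sA_t\le e^{-sA_t}$. Successive conditioning gives $\E\exp\big(s\sum_{t=1}^T(Y_t+A_t)\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{t=1}^T(Y_t+A_t)\le\frac1s\log\frac1\delta\le\frac52\rho bL.
\]
By telescoping, by comparison with an integral, and by convexity, respectively,
\begin{equation}\label{eq:routine}
\sum_{t=1}^TY_t\ge-\frac{2\rho^2}\eta,\qquad
v\sum_{t=1}^Tb_t^{-p}\le(1+p)\frac{vT}{b^p}\le\frac94bL,\qquad
T\err\le\sum_{t=1}^T\|\Delta_t\|_\mu^2 .
\end{equation}
The middle estimate also uses $v\le\frac98u$ and $uT=Lb^{1+p}$. On the above event, it follows that
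\[
(1-\gamma)T\err\le\frac{2\rho^2}\eta+\frac92\rho bL+\frac52\rho bL=\rho b\Big(\frac{\sqrt{2L}}\kappa+7L\Big).
\]
Substituting $b=(uT/L)^{\frac1{1+p}}$ gives the theorem.
\end{proof}

\begin{remark}[Comparison of statements]\label{rem:hp}
The bound in Theorem 3 of \cite{CE} is the one above with $3$ in place of $\sqrt2/\kappa$. Thus $\kappa=1$ gives that bound for every $\gamma$. With the original step-size, $\kappa=1-\gamma$, we obtain the original statement for $\gamma\le1-\sqrt2/3$, and an additional factor $(1-\gamma)^{-1}$ in the first term in general. This factor is necessary. In Example \ref{ex} the error is at least $1/4$, while in Theorems \ref{thm:iid}a and \ref{thm:hp} the term containing $1/\kappa$ equals $8$ and the other term tends to $0$.
\end{remark}

\begin{remark}[Comparison of proofs]
The proof in \cite{CE} estimates the four error terms with the inequalities of H\"older, Markov, Freedman and Azuma, and then takes a union bound. The method of \cite{NEN}, which is designed for a more general optimization setting, removes the union bound. Even on a bounded domain, it still centers the linear and quadratic terms, bounds the bias, and bounds the second and fourth moments of the centered clipped gradient. Inequality \eqref{eq:catoni} replaces all of these steps. They can be skipped because the exponential is bounded before any expectation is taken. At that point a step is either accepted or discarded, and the single term $2\rho\,b_t^{-p}\|g_t\|^{1+p}$ covers both outcomes.
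\end{remark}

\section{Conclusion}
We derived the finite-time bounds for Robust TD learning, with a corrected step-size, from one pathwise inequality. Taking its expectation gives the expected-error bounds, and inserting it into the exponential series gives the high-probability bound. The argument uses the projection through $\|w_t\|\le2\rho$. We leave open whether unprojected methods admit an equally short analysis.

\begin{thebibliography}{99}

\bibitem{BRS} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{Conference on Learning Theory}, 2018.

\bibitem{BCL} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59(11):7711--7717, 2013.

\bibitem{Catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

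\bibitem{CE} S.~Cayci and A.~Eryilmaz. Provably robust temporal difference learning for heavy-tailed rewards. arXiv:2306.11455, June 2023. Also in \emph{Advances in Neural Information Processing Systems 36}. All statements and numbers quoted here refer to the June 2023 arXiv version.

\bibitem{CJLX} P.~Chen, X.~Jin, X.~Li, and L.~Xu. A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. arXiv:2010.05008, 2020.

\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem{JNNT} A.~B. Juditsky, A.~V. Nazin, A.~S. Nemirovsky, and A.~B. Tsybakov. Algorithms of robust stochastic optimization based on mirror descent method. arXiv:1907.02707, 2019.

\bibitem{Liu} Z.~Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.

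\bibitem{LNNEN} Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

\bibitem{NEN} T.~D. Nguyen, A.~Ene, and H.~L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tails. arXiv:2304.01119, 2023.

\bibitem{PPS} D.~A. Parletta, A.~Paudice, and S.~Salzo. An improved analysis of the clipped stochastic subgradient method under heavy-tailed noise. arXiv:2410.00573, 2024.

\bibitem{Sadiev} A.~Sadiev. From imperfect information to controlled steps: stochastic optimization under heavy-tailed noise and compression. arXiv:2611.11459, 2026.

\bibitem{Sutton} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3:9--44, 1988.

\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.

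\bibitem{WR} H.~Wang and A.~Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. arXiv:2202.01250, 2022.

\end{thebibliography}

\appendix
\section{Proofs for the Expected-Error Bounds}\label{app}
Write $D_t=\E\|\Delta_t\|_\mu^2$. For a constant step-size and $b_t=(ut)^{\frac1{1+p}}$, the deterministic estimates \eqref{eq:routine} hold with $L=1$ and $b=(uT)^{\frac1{1+p}}$.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Lemma \ref{lem:path} with $a=0$ and Lemma \ref{lem:means} give
\begin{equation}\label{eq:mean}
\E Y_t+(1-\gamma)D_t\le c_t\,v\,b_t^{-p},\qquad c_t=\max\{2\rho,\ \eta_tb_t/2\}.
\end{equation}

a) Here $c_t=2\rho$. Summing \eqref{eq:mean} and using \eqref{eq:routine}, we get
\[
(1-\gamma)T\,\E\,\err\le\frac{2\rho^2}\eta+\frac92\rho b=\Big(\frac1\kappa+\frac92\Big)\rho b.
\]

b) Put $q_t=\lmin\E\|w_t\|^2$. Since $\|\Delta_t\|_\mu^2=w_t^\top\Lambda w_t$, we have $q_t\le D_t$. After multiplication by $2/(1-\gamma)$, inequality \eqref{eq:mean} reads $t(q_{t+1}-q_t)+2D_t\le\mathfrak Ct^{-p}$. Hence
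\[
tq_{t+1}-(t-1)q_t+D_t\le\mathfrak Ct^{-p},
\]
and summing gives $Tq_{T+1}+\sum_{t=1}^TD_t\le\mathfrak C\sum_{t=1}^Tt^{-p}$. The first inequality of the theorem follows from $\max_x|\Delta_{T+1}(x)|\le\|w_{T+1}\|$ and $T\,\E\,\err\le\sum_{t=1}^TD_t$. The second is a comparison with an integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
We use the delayed-iterate argument of \cite{BRS}. For $\|w\|\le2\rho$, let
\[
h(w,x)=\gamma f_w(x)\,\cP f_w(x)-f_w(x)^2+(1-\gamma)\|f_w\|_\mu^2 .
\]
Lemma \ref{lem:path} with $a=0$ again has $c_t=2\rho$. Together with \eqref{eq:bellman}, it gives
\begin{equation}\label{eq:markov}
\E Y_t+(1-\gamma)D_t\le2\rho v\,b_t^{-p}+\E h(w_t,X_t).
\end{equation}
The Cauchy--Schwarz step in Lemma \ref{lem:means}b shows that $\sum_x\mu(x)h(w,x)\le0$. Moreover, $h(w,x)=w^\top M(x)w$, where
\[
M(x)=\Phi(x)\big(\gamma\cP\Phi(x)-\Phi(x)\big)^\top+(1-\gamma)\Lambda
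\]
has operator norm at most $(1+\gamma)+(1-\gamma)=2$. Thus $|h|\le8\rho^2$, and $h$ is $8\rho$-Lipschitz in $w$.

Let $k=\max\{1,t-\tau\}$. If $t\le\tau$, then $w_k$ is deterministic and $X_t\sim\mu$, so $\E h(w_k,X_t)\le0$. If $t>\tau$, then $w_k$ is $\cF_k^+$-measurable, and the law of $X_t$ given $\cF_k^+$ is $\cP^\tau(X_k,\cdot)$. This law is within $\eta$ of $\mu$ in total variation, so $\E h(w_k,X_t)\le16\rho^2\eta$. In both cases,
\[
\E\|w_t-w_k\|\le\eta\sum_{j=k}^{t-1}\E\|g_j\|\le\tau\eta v^{\frac1{1+p}}\le\tfrac98\tau\eta u^{\frac1{1+p}}.
\]
Since $2\rho\le u^{\frac1{1+p}}$, we obtain
\[
\E h(w_t,X_t)\le16\rho^2\eta+9\rho\tau\eta u^{\frac1{1+p}}\le(8+9\tau)\rho\eta u^{\frac1{1+p}}=\sqrt2\rho^2(8+9\tau)T^{-\frac1{1+p}}.
\]
Summing \eqref{eq:markov} and using \eqref{eq:routine} completes the proof, because $2\rho^2/\eta+\frac92\rho b=(\sqrt2+\frac92)\rho b\le6\rho b$.
\end{proof}

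\end{document}
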